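# Multiplicative Updates Without a Learning Rate Can Stall at Constant Margin

Claude

*Autonomous unpublished manuscript*

**The multiplicative updates of Sha, Lin, Saul, and Lee solve strictly convex problems in nonnegative quadratic programming without a learning rate, but their global rate of convergence was left open. We prove a lower bound for these updates and for every smooth rule of the same form. Consider any rule that multiplies each coefficient of a hard margin support vector machine by a fixed function of the positive and negative parts of its partial derivative. Assume that its effective step size is positive and continuously differentiable and that it never increases the objective on any problem. For each such rule and each ε > 0, we construct data sets of at most N examples whose radius-to-margin ratio is bounded independently of N. Started from the all-ones vector, in exact arithmetic, the rule needs exp(Ω(N^{1/10})) iterations either to separate the data or to attain a fraction ε of the optimal value. Exponentiated gradient with a tuned learning rate does both in a number of iterations independent of N. On a countably infinite version of the data, with summable initial coefficients, the rule never does either.**

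## 1 Introduction

For many training algorithms, the difficulty of a classification problem is governed by its margin. Let $\mathbf x_i$ denote the training examples, each multiplied by its label. Suppose that they have norm at most $R$ and that their maximum margin, over hyperplanes through the origin, is $\gamma>0$. The perceptron then separates them after at most $(R/\gamma)^2$ updates, however many examples there are (Novikoff, 1962).

The maximum margin hyperplane is found from a problem in nonnegative quadratic programming (NQP):

$$\text{minimize}\quad F(\mathbf v)=\tfrac12\mathbf v^T\mathbf A\mathbf v-\sum_i v_i\quad\text{subject to}\quad \mathbf v\ge\mathbf 0. \tag{1.1}$$

Here $A_{ij}=\mathbf x_i\cdot\mathbf x_j$, the classifier is $\mathbf w=\sum_i v_i\mathbf x_i$, and the optimal value is $F^*=-1/(2\gamma^2)$. One way to solve equation 1.1 is the exponentiated gradient (EG) update (Kivinen & Warmuth, 1997),

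$$v_i\leftarrow v_i\,e^{-\eta\,\partial F/\partial v_i}. \tag{1.2}$$

This update also obeys a margin bound, but its learning rate $\eta$ must be tuned to $R/\gamma$.

Sha, Lin, Saul, and Lee (2007) dispensed with the learning rate. Split $\mathbf A=\mathbf A^+-\mathbf A^-$ into its positive and negative entries, and put $a_i=(\mathbf A^+\mathbf v)_i$ and $c_i=(\mathbf A^-\mathbf v)_i$. For equation 1.1, their update is

$$v_i\leftarrow v_i\,\frac{1+\sqrt{1+4a_ic_i}}{2a_i}. \tag{1.3}$$

They proved that it converges monotonically to the minimizer when $\mathbf A$ is positive definite and the starting point is positive with $F<0$. They left the rate as an open question. Sha, Saul, and Lee (2003) had analyzed the rate near the minimizer, and Brand and Chen (2011) and Xiao and Chen (2014) later proposed other multipliers built from $a_i$ and $c_i$. We know of no published global lower bound for these rules.

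In this article, we show that no smooth choice of multiplier combines monotonicity on all problems with a margin bound. Here "smooth" means that the effective learning rate is a positive, continuously differentiable function of $a_i$ and $c_i$. For each smooth monotonic rule, we construct strictly convex problems with at most $N$ examples and bounded $R/\gamma$. Started from the all-ones vector, the rule misclassifies a fixed fraction of the examples for $\exp(\Omega(N^{1/10}))$ iterations (theorem 2). With countably many examples and summable initial coefficients, it fails forever (theorem 1). The convergence proof of Sha et al. (2007) uses the finiteness of the set of fixed points, and theorem 1 shows that some such finiteness is indispensable. Our examples depend on the rule and assume exact real arithmetic.

The construction draws on two earlier ideas. Chains of increasingly long plateaus give exponential lower bounds for gradient descent (Du et al., 2017), softmax policy gradient (Li, Wei, Chi, & Chen, 2023), and multiplicative weights in potential games (Anagnostides, Panageas, Patris, & Sandholm, 2026). In those works the optimization is nonconvex. Step sizes correlated with the sign of the gradient defeat the Adam algorithm (Reddi, Kale, & Kumar, 2018), and varying step sizes can defeat online mirror descent (Orabona & Pál, 2018). There, a changing loss supplies the fluctuations. Our objective is a single convex quadratic. The iterates must therefore sustain their own oscillation, at constant amplitude, while the objective barely decreases.

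Section 2 defines the class of rules and reduces the problem to a more flexible dynamical system. Section 3 constructs the slow trajectory and proves theorem 1. Section 4 proves theorem 2 and compares it with EG, and section 5 discusses the scope of the results.

## 2 Algorithms

### 2.1 Damped Updates

It is convenient to replace $a_i$ and $c_i$ by

$$g_i=a_i-c_i-1=\mathbf x_i\cdot\mathbf w-1,\qquad s_i=a_i+c_i=\sum_j|A_{ij}|v_j .$$

Thus $g_i=\partial F/\partial v_i$. We study rules, applied to all coefficients in parallel, of the form

$$v_i\leftarrow\varphi(a_i,c_i)\,v_i,\qquad \varphi=e^{-\eta(s,g)\,g}. \tag{2.1}$$

We call a rule

- *smooth* if $\eta$ is positive and continuously differentiable on the region $a>0$, $c\ge0$;
- *monotonic* if it never increases $F$, for any positive definite $\mathbf A$ and positive $\mathbf v$;
- *damped* if $|\varphi-1|\le C_0|g|/a$ for some constant $C_0$.

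Equation 1.3, the rule $\varphi=(1+c)/a$ of Brand and Chen, and the rule $\varphi=(1+2c+\delta_0)/(a+c+\delta_0)$ of Xiao and Chen, where $\delta_0>0$, are all smooth and damped. Indeed, each has the form $\varphi=1-g/W$ with a smooth $W\ge a$, equal to $a+c/\varphi$, $a$, and $a+c+\delta_0$, respectively. Our theorems apply to all smooth damped rules.

**Lemma 1.** *Every smooth monotonic rule is damped. For every smooth damped rule, $\eta(s,g)=O(1/s)$ as $s\to\infty$, uniformly for $|g|\le5$, and there is an $s_0\ge100$ such that*

$$\eta_0:=\eta(s_0,0)\le\tfrac1{20},\qquad \eta_1:=-\partial_s\eta(s_0,0)>0. \tag{2.2}$$

**Proof.** Given $a$ and $c$, take $\mathbf v=(1,V)$, $A_{11}=a$, $A_{12}=-c/V$, and $A_{22}=(1+c/V)/V$. This matrix is positive definite for large $V$. Since $g_2=0$, only $v_1$ moves, and $F$ changes by $g(\varphi-1)+\frac12a(\varphi-1)^2$. Monotonicity gives $|\varphi-1|\le2|g|/a$.

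The bound on $\eta$ follows from $a=(s+g+1)/2$, using continuity at $g=0$. Finally, a positive function tending to zero has negative derivative at arbitrarily large arguments. ∎

### 2.2 Separating the Step Size from the Gradient

We want to design $s_i$ separately from $g_i$. A *reduced system* consists of countably many *types* $i$, bounded vectors $\mathbf x_i$ in a Hilbert space, and a bounded symmetric matrix $\mathbf B$. Its summable weights $v_i$ evolve by equation 2.1, with $g_i=\mathbf x_i\cdot\mathbf w-1$ as before, but with $s_i=(\mathbf B\mathbf v)_i$.

**Lemma 2.** *Suppose that $\mathbf B=(4\mathbf P-\mathbf Q)/3$, where $\mathbf P$ and $\mathbf Q$ are the Gram matrices of bounded families $\mathbf p_i$ and $\mathbf q_i$, and that $P_{ij}\ge|Q_{ij}|+|\mathbf x_i\cdot\mathbf x_j|$. Choose $\mathbf n_1,\mathbf n_2,\mathbf n_3\in\mathbb R^2$ with squared norms $2$ and mutual inner products $-1$. Replace type $i$ by the six examples*

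$$\mathbf x_i\oplus\pm\big((\mathbf p_i\otimes\mathbf n_l)\oplus\mathbf q_i\big),\qquad l=1,2,3,$$

*each with coefficient $v_i/6$. Then the actual updates on these examples reproduce the reduced system, with the same $\mathbf w$ and $F$.*

**Proof.** The added components cancel in $\mathbf w$, so $F$ and the gradients agree. Put $X=\mathbf x_i\cdot\mathbf x_j$. An example of type $i$ has inner products $X\pm(2P_{ij}+Q_{ij})$ with two examples of type $j$, and $X\pm(P_{ij}-Q_{ij})$ with the other four. By hypothesis, their mean absolute value is $[(2P_{ij}+Q_{ij})+2(P_{ij}-Q_{ij})]/3=B_{ij}$. All six examples of type $i$ therefore receive the multiplier of the reduced system. ∎

To verify the hypothesis, we use the standard factorization norm. A matrix $\mathbf K$ has factorization norm at most $C$ if $K_{ij}=\mathbf y_i\cdot\mathbf y'_j$ for vectors of norm at most $\sqrt C$. This norm is subadditive. If $\mathbf K$ is symmetric, then $\mathbf K=\mathbf K'-\mathbf K''$, where $\mathbf K'$ and $\mathbf K''$ are the Gram matrices of $(\mathbf y_i\pm\mathbf y'_i)/2$. Their entries are at most $C$ in absolute value.

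## 3 Nonconvergence Analysis

Throughout this section, fix a smooth damped rule and $\varepsilon\in(0,\frac12]$.

### 3.1 Outline of the Proof

The iterates visit a sequence of spurious fixed points, each supported on a pair of types. The corresponding classifiers lie along a curve that winds around a circle. They are spaced more and more closely, so that infinitely many turns cost only a small total decrease in $F$.

At each of these fixed points, many other types have negative gradient, and their weights must be kept small. We give each type an oscillating gradient and arrange for its step size to be slightly larger when the gradient is positive. Its logarithmic weight then drifts downward. Shortly before a pair is needed, we reverse this correlation so that the pair returns. The oscillation must act at every scale of distance along the curve, because a pair that has just been displaced is not yet very small.

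Each pair must also return at the right time. We first study a forced system in which the weights are capped and reset by hand. A fixed point theorem then supplies parameters for which the forcing does nothing. Finally, four additional types, the *witnesses*, are kept small by the rotation. One of them is always misclassified.

We choose five constants in the following order: $\beta$ small, $\lambda$ large, $\theta$ small, $H$ large, and $k_0$ large. The symbol $o(1)$ denotes a quantity that these successive choices make as small as desired, uniformly in all other variables, and $o(X)$ means $o(1)X$. Constants in $O(\cdot)$, $\gtrsim$, and $\asymp$ depend only on the rule and on two cutoff functions fixed below. Those in $O_\lambda(\cdot)$ may also depend on $\lambda$.

### 3.2 Oscillating Profiles

Fix infinitely differentiable functions $\chi,\chi_0:\mathbb R\to[0,1]$. The function $\chi$ is nonzero and supported in $[1,2]$. The function $\chi_0$ vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. For $n\ge1$, put $\chi_n^+(u)=\chi(8^nu)$ and $\chi_n^-(u)=\chi(-8^nu-2)$. Their supports lie in $8^{-n}[1,2]$ and $-8^{-n}[3,4]$. Define

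$$\begin{aligned}
h(u)&=\chi_0\cos\lambda u+\sum_{n\ge1}32^{-n}(\chi_n^++\chi_n^-)\cos(16^n\lambda u),\\
d_\kappa(u)&=\chi_0\cos\lambda u+\sum_{n\ge1}2^{-n}(\chi_n^+-\kappa\chi_n^-)\cos(16^n\lambda u),\\
\psi_\kappa(u)&=\tfrac12\Big[\chi_0^2+\sum_{n\ge1}64^{-n}\big((\chi_n^+)^2-\kappa(\chi_n^-)^2\big)\Big].
\end{aligned}\tag{3.1}$$

The function $h$ will modulate the gradient and $d_\kappa$ the step size. Their product has local average $\psi_\kappa$. By linearity in $\kappa$, there are positive constants $I_0$ and $\kappa^*$, depending only on the cutoffs, such that

$$\int_{-\infty}^0\psi_\kappa(u)e^u\,du=I_0(1-\kappa/\kappa^*). \tag{3.2}$$

Write $r(u)=\min(|u|,1)$. For a bounded interval $I$, write $M(I)=\sup_{u\in I}r(u)^3e^u$.

**Lemma 3.** *The following hold uniformly for $\kappa\in[\kappa^*/2,2\kappa^*]$.*

*(a) $|h|\le r^{5/3}$, $d_\kappa=O(r^{1/3})$, and $|h'|+|(d_\kappa h)'|=O(\lambda r^{1/3})$.*

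*(b) $\int_I r^2e^u\,du=O(M(I))$. Both $\int_I he^u\,du$ and $\int_I(d_\kappa h-\psi_\kappa)e^u\,du$ are $O(M(I)/\lambda)$.*

*(c) For $u>0$, we have $\int_0^u\psi_\kappa(y)e^y\,dy\gtrsim r(u)^3e^u$. For $-1\le u<0$, we have $-\int_u^0\psi_\kappa(y)e^y\,dy\gtrsim r(u)^3$. If $\kappa=2\kappa^*$, the latter bound holds for all $u<0$.*

*(d) The kernels $d_0(\xi-\xi')$ and $(d_0-d_1)(\xi-\xi')$ have factorization norm $O(1)$. There are curves $\mathbf Y,\mathbf Z$ in a real Hilbert space such that $\mathbf Y(\xi)\cdot\mathbf Z(\xi')=h(\xi-\xi')$, $\|\mathbf Y\|=1$, $\|\mathbf Z\|=O_\lambda(1)$, and $\mathbf Y$ has Lipschitz constant $O_\lambda(1)$.*

**Proof.** The cutoffs have disjoint supports, and $8^{-n}\le r\le4\cdot8^{-n}$ on those of index $n\ge1$. This gives (a).

The first bound in (b) is immediate. For the others, integrate by parts. A term of index $n\ge1$ contributes $O(512^{-n}/\lambda)$, and if its support meets $I$, then $M(I)\gtrsim512^{-n}$. These bounds sum geometrically. The term containing $\chi_0$ contributes $O(M(I)/\lambda)$.

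For (c), the interval between $0$ and $u$ contains the whole support of some $\chi_n^\pm$ with $8^{-n}\ge r(u)/32$. This settles $-1\le u\le3$. For $u>3$, use $\psi_\kappa=\frac12$ on $[2,\infty)$. For $u<-1$ and $\kappa=2\kappa^*$, use equation 3.2 and $\psi_\kappa\ge0$ on $(-\infty,-1]$.

For (d), each function $\chi_n^\pm(u)\cos(16^n\lambda u)$ is the Fourier transform of a complex measure with total variation $O(1)$ and first absolute moment $O(16^n\lambda)$. The same holds for $\chi_0\cos\lambda u$, with $n=0$, since $1-\chi_0$ has compact support. Hence $d_0$ and $d_0-d_1$ are transforms of measures of total variation $O(1)$, and $h$ is the transform of a measure $\nu$ with $\int(1+|y|)\,d|\nu|<\infty$.

Now let a real function be written as $\int e^{iuy}d\nu(y)$, and let $\nu_0$ be a probability measure equivalent to $|\nu|$. Its value at $\xi-\xi'$ is the real inner product of $e^{i\xi y}$ and $e^{i\xi'y}\,\overline{d\nu/d\nu_0}$ in $L^2(\nu_0)$. Take $\nu_0\propto|\nu|$ for the first two kernels. For $h$, take $\nu_0\propto|\nu|/(1+|y|)$, which has a finite second moment. ∎

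### 3.3 The Data

Let $m$ be an integer greater than $k_0$, or $\infty$. For $k\ge k_0$, define times, positions, and costs by

$$t_k=\lceil\exp(k^{1/10})\rceil,\qquad \xi_k=\log t_k,\qquad f_k=1/\xi_k .$$

Put $T=t_{k_0}$ and $\Delta_k=\xi_{k+1}-\xi_k\asymp k^{-9/10}$. Let $\mathbf e_0,\mathbf e_1,\mathbf e_2,\boldsymbol\zeta_{k_0},\boldsymbol\zeta_{k_0+1},\dots$ be orthonormal and orthogonal to the curves $\mathbf Y$ and $\mathbf Z$. Define the unit vectors

$$\mathbf U(\xi)=\sqrt{1-2\theta^4}\,\mathbf e_0+\theta^2\mathbf Y(\xi)+\theta^2(\cos\xi\,\mathbf e_1+\sin\xi\,\mathbf e_2).$$

There are three kinds of types:

$$\begin{aligned}
&\text{pairs:}&&\mathbf x_{(k,\sigma)}=(1+f_k)\big[\mathbf U(\xi_k)+\sigma(\boldsymbol\zeta_k+\theta\mathbf Z(\xi_k))\big],&&k_0\le k\le m,\ \sigma=\pm1;\\
&\text{a starter:}&&\mathbf x_\circ=(1+f_\circ)\mathbf U(\xi_\circ),&&f_\circ=\theta^2,\ \xi_\circ=\xi_{k_0};\\
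&\text{witnesses:}&&\mathbf x_\omega=\varepsilon\mathbf e_0+3\theta^{-2}(\cos\omega\,\mathbf e_1+\sin\omega\,\mathbf e_2),&&\omega\in\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}.
\end{aligned}$$

Call the starter and the members of pairs *ordinary*. An ordinary type $i$ has a position $\xi_i$ and a cost $f_i$, and $\|\mathbf x_i\|^2\le3$.

Each member $i$ of a pair has a free parameter $z_i\in[0,2]$, which determines two numbers $\kappa_i$ and $\mu_i$:

- As $z_i$ runs from $0$ to $1$, $\kappa_i$ rises linearly from $\kappa^*/2$ to $2\kappa^*$, while $\mu_i=-1$.
- As $z_i$ runs from $1$ to $2$, $\mu_i$ rises linearly from $-1$ to $1$, while $\kappa_i=2\kappa^*$.

For $i=(j,\sigma)$ and $i'=(k,\sigma')$, set

$$K_{ii'}=-\beta\big[\sigma d_{\kappa_i}(\xi_k-\xi_j)+\sigma'd_{\kappa_{i'}}(\xi_j-\xi_k)\big],\qquad K_{i\circ}=K_{\circ i}=-\beta\mu_i,\qquad K_{\circ\circ}=0 .$$

For ordinary types $i,i'$, let

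$$B_{ii'}=s_0+K_{ii'},\qquad B_{\omega i}=B_{i\omega}=10+H\big(1-\cos(\xi_i-\omega)\big). \tag{3.3}$$

**Lemma 4.** *The entries of $\mathbf B$ between witnesses can be chosen so that lemma 2 applies. These entries, and a bound on the norms of the resulting examples, are independent of $m$, $k_0$, and $\mathbf z$.*

**Proof.** Since $d_\kappa=d_0-\kappa(d_0-d_1)$, lemma 3(d) shows that $\mathbf K$ has factorization norm $O(\beta)\le1$. Write $\mathbf K=\mathbf K'-\mathbf K''$ as in section 2.2. On ordinary types, put

$$P_{ii'}=\tfrac34(s_0+K'_{ii'})+\cos(\xi_i-\xi_{i'}),\qquad Q_{ii'}=3K''_{ii'}+4\cos(\xi_i-\xi_{i'}).$$

Then $(4P_{ii'}-Q_{ii'})/3=B_{ii'}$, while $P_{ii'}\ge73$ and $|Q_{ii'}|+|\mathbf x_i\cdot\mathbf x_{i'}|\le10$.

The vectors $\mathbf p_i$ can be taken to have three coordinates $(\sqrt{3s_0/4},\cos\xi_i,\sin\xi_i)$. Using these coordinates, choose $\mathbf p_\omega$ so that $P_{\omega i}=\frac34B_{\omega i}$, and put $\mathbf q_\omega=\mathbf 0$. The required inequality holds because $|\mathbf x_\omega\cdot\mathbf x_i|\le4$. Finally, give the four vectors $\mathbf p_\omega$ a common large component in a new coordinate. This secures the inequality between witnesses and defines the remaining entries of $\mathbf B$. ∎

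### 3.4 Spurious Fixed Points

Let $\hat{\mathbf v}^k$ put weight $\frac12(1+f_k)^{-2}$ on each member of pair $k$ and zero elsewhere. Let $\hat{\mathbf v}^\circ$ put weight $(1+f_\circ)^{-2}$ on the starter alone. The classifier at $\hat{\mathbf v}^k$ is $\hat{\mathbf w}^k=\mathbf U(\xi_k)/(1+f_k)$. With $u=\xi_k-\xi_j$, the gradients there are

$$g_{(j,\sigma)}=\delta_{jk}+(1+\delta_{jk})\big(\sigma\theta^3h(u)-D\big),\qquad \delta_{jk}=\frac{f_j-f_k}{1+f_k}, \tag{3.4}$$

where $D=\frac12\|\mathbf U(\xi_j)-\mathbf U(\xi_k)\|^2=O_\lambda(\theta^4r(u)^2)$. The formula also holds for $k=\circ$, and for $j=\circ$ with $\sigma=0$. It vanishes for $j=k$, so these vectors are fixed points.

For distinct pairs, $\delta_{jk}$ has the sign of $k-j$, and

$$r(u)\gtrsim\Delta_k,\qquad |\delta_{jk}|\gtrsim r(u)/\xi_k^2\gtrsim k^{-11/10}. \tag{3.5}$$

The *predecessor* of pair $k$ is pair $k-1$, or the starter if $k=k_0$. For adjacent pairs, the terms containing $h$ and $D$ are $O(k^{-3/2})$, so $\delta_{jk}$ dominates in equation 3.4. It also dominates for the starter, where its magnitude is about $\theta^2$. Thus

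$$\begin{aligned}
g_i&\gtrsim k^{-11/10}&&\text{at }\hat{\mathbf v}^k,\text{ for }i\text{ in the predecessor},\\
-g_i&\gtrsim k^{-11/10}&&\text{at the predecessor's fixed point, for }i\text{ in pair }k.
\end{aligned}\tag{3.6}$$

### 3.5 The Forced Dynamics

The *opening phase* consists of the times $0\le t<T$, and only the starter is *live* in it. For $k_0\le k\le m$, *phase $k$* consists of the times $t_k\le t<t_{k+1}$. In that phase, pair $k$ and its predecessor are live. Types that are not live are *dormant*.

Put $\varpi_i=j^{-2}+1/m$ for members of pair $j$, and $\varpi_i=1$ for the other five types. Then $\sum_i\varpi_i\le9$. Each type carries a real *depth* $L_i(t)$, and its weight is

$$v_i(t)=\begin{cases}\varpi_i\exp(-L_i(t))&\text{if }i\text{ is live},\\ \varpi_i\exp\big(-\max\{L_i(t),\sqrt{\max(t,T)}\}\big)&\text{if }i\text{ is dormant}.\end{cases} \tag{3.7}$$

The starter begins with its weight in $\hat{\mathbf v}^\circ$. The other initial depths are arbitrary fixed numbers in $[\eta_0\theta^2T-1,\ \eta_0\theta^2T]$. Depths evolve by

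$$L_i(t+1)=L_i(t)+\eta(s_i,g_i)\,g_i,$$

with $s_i$ and $g_i$ computed from $\mathbf v(t)$. There is one exception. For a member of pair $j$, the depth obtained at time $t_j$ is recorded as $L_i^-$ and replaced by $2\sqrt{t_j}$. Its *defect* is $\Phi_i=L_i^--2\sqrt{t_j}$.

If all defects vanish and every dormant type satisfies

$$L_i(t)\ge\sqrt{\max(t,T)}, \tag{3.8}$$

then the forced trajectory is a trajectory of the reduced system.

**Lemma 5.** *For every $\mathbf z$, the forced dynamics has the following properties.*

*(a) At all times, the live weights sum to $1+O(\theta)$ and $\|\mathbf w-\mathbf e_0\|=O(\theta)$. Every ordinary type has $g_i=O(\theta)$ and $s_i=s_0+O(\beta)$.*

*(b) In the opening phase, $\|\mathbf v-\hat{\mathbf v}^\circ\|_1\le1/T$.*

*(c) In phase $k$, $\|\mathbf v-\hat{\mathbf v}^k\|_1\le k^{-2}$ from time $t_k+t_k^{2/3}$ on.*

**Proof.** In phase $k$, call a quantity *negligible* if it is at most $Ct_k^Ce^{-\sqrt{t_k}}$, with $C$ independent of $k$ and $k_0$. In the opening phase, use $T$ in place of $t_k$. By equation 3.7, dormant types contribute negligibly to $\mathbf w$, $g_i$, and $s_i$.

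Let $\tilde F$, $\tilde{\mathbf w}$, and $\tilde g_i$ be computed from the live weights alone. The vector $\mathbf w_0=\mathbf e_0/\sqrt{1-2\theta^4}$ satisfies $\mathbf x_i\cdot\mathbf w_0=1+f_i$ for ordinary types, so

$$\tilde F=\tfrac12\|\tilde{\mathbf w}-\mathbf w_0\|^2-\tfrac12\|\mathbf w_0\|^2+\sum_{\rm live}f_iv_i .$$

As long as $\tilde F\le-\frac12+2\theta^2$, we have $\|\tilde{\mathbf w}-\mathbf w_0\|=O(\theta)$. Inner products with $\mathbf w_0$ and $\mathbf x_i$, together with equation 3.3, then give (a). The inner product with $\boldsymbol\zeta_j$ shows that the two weights in a live pair differ by $O(\theta)$.

Under (a), a live weight changes by $-\eta_0(1+o(1))g_iv_i$. By the Cauchy-Schwarz inequality, the quadratic term in the change of $\tilde F$ is at most $2\eta_0^2\sum_{\rm live}v_ig_i^2$. Since $\eta_0\le1/20$, the change in $\tilde F$ is at most

$$-\tfrac12\eta_0\sum_{\rm live}v_i\tilde g_i^2+\text{a negligible term}. \tag{3.9}$$

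Thus $\tilde F$ rises only negligibly over an entire phase.

The opening phase begins at the minimizer of $\tilde F$, whose value is at most $-\frac12+\theta^2$. This proves (a) and (b) for that phase. Inductively, phase $k$ begins within $O(k^{-2})$ of the predecessor's fixed point, so (a) holds throughout it. We now prove (c), including the live weights produced by the last step of the phase, which continues the induction.

Consider the gap

$$\Gamma=\tilde F(\mathbf v)-F(\hat{\mathbf v}^k)=\sum_{i\in\text{predecessor}}g_i(\hat{\mathbf v}^k)\,v_i+\tfrac12\|\tilde{\mathbf w}-\hat{\mathbf w}^k\|^2 .$$

The Gram matrix of a pair, or of the starter, has eigenvalues at least $1$. By equation 3.6, $\Gamma\le2k^{-6}$ therefore puts the live weights within $O(k^{-3})$ of $\hat{\mathbf v}^k$. It suffices to show that $\Gamma\le k^{-6}$ at some time in the first $t_k^{2/3}$ steps.

Suppose not, and put $\tau=k^{-7}$. Call a step *quiet* if $\sum_{\rm live}v_i\tilde g_i^2\le\tau^3$. By equation 3.9, all but $O(k^{21})$ steps are quiet. In a quiet step, every live type has $v_i\le\tau$ or $|\tilde g_i|\le\tau$. There are two cases.

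1. A member of pair $k$ has weight greater than $\tau$. Its gradient is then $O(\tau)$. Convexity gives $\tilde{\mathbf g}\cdot\hat{\mathbf v}^k\le\sum_{\rm live}\tilde g_iv_i-\Gamma\le O(\tau)-k^{-6}$, so the other member has gradient at most $-k^{-6}$.
2. Both members have weight at most $\tau$. Every weight in the predecessor then exceeds $1/3$, so its gradients are $O(\tau)$. The state is therefore within $O(\tau)$ of the predecessor's fixed point. By equation 3.6, both members of pair $k$ have gradient at most $-k^{-6}$.

In either case, the sum of the two depths in pair $k$ falls by at least $\frac12\eta_0k^{-6}$. In any other step, it rises by $O(1)$. This sum begins at $4\sqrt{t_k}$, and by (a) it stays above $-O(\log k)$. Since $t_k^{2/3}k^{-6}$ is much larger than $\sqrt{t_k}+k^{21}$, we have a contradiction. ∎

We call the times in part (c) *settled*. Phase $k$ has length $\asymp t_kk^{-9/10}$, so nearly all its times are settled.

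### 3.6 Drift of the Depths

Put $J=\eta_1\beta\theta^3$. The next lemma shows that the two oscillations combine into a drift $J\psi_\kappa$.

**Lemma 6.** *Let $i=(j,\sigma)$ and $u(t)=\log t-\xi_j$. Let $T\le t'\le t''$ be integer times such that $[t',t'')$ avoids phase $j$ and either ends at a phase boundary or contains a whole phase. Put $I=[u(t'),u(t'')]$ and $E=\sum_{t'\le t<t''}\delta_{j,k(t)}$, where $k(t)$ is the phase of $t$. Then, for every $\mathbf z$,*

$$L_i(t'')-L_i(t')=(\eta_0+o(1))E+Jt_j\Big(\int_I\psi_{\kappa_i}(u)e^u\,du+o(M(I))\Big). \tag{3.10}$$

*If $t''=t_j$, the depth at $t''$ is taken before the reset.*

**Proof.** Consider a settled time of phase $k\ne j$. Write $\delta=\delta_{jk}$, and evaluate the profiles at $u=\xi_k-\xi_j$. Errors of order $k^{-2}$ are $o(|\delta|)$ by equation 3.5, so

$$g_i=(1+o(1))\delta+\sigma\theta^3h+O_\lambda(\theta^4r^2).$$

Equation 3.3 gives

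$$s_i=(1+f_k)^{-2}\Big[s_0-\beta\sigma d_{\kappa_i}(u)-\tfrac\beta2\big(d_{\kappa_{(k,+1)}}-d_{\kappa_{(k,-1)}}\big)(-u)\Big]+O(k^{-2}).$$

The last term in brackets vanishes unless $u\in8^{-n}[3,4]$ for some $n\ge1$, and there $h(u)=0$. Put $\eta^{(j)}=\eta(s_0(1+f_j)^{-2},0)$, which does not depend on time. Wherever $h\neq0$, continuous differentiability gives

$$\eta(s_i,g_i)=\eta^{(j)}+(1+o(1))\eta_1\beta\sigma d_{\kappa_i}+O(|\delta|+|g_i|).$$

Use this expansion to multiply the term $\sigma\theta^3h$ in $g_i$, and use $\eta=\eta_0(1+o(1))$ for the other terms. Since $\theta$ is chosen after $\beta$ and $\lambda$, lemma 3(a) yields

$$\eta g_i=\eta_0\delta+\sigma\eta^{(j)}\theta^3h+Jd_{\kappa_i}h+o(|\delta|+Jr^2). \tag{3.11}$$

We may instead evaluate the profiles at $u(t)$, for any real $t\in[t_k,t_{k+1}]$. By lemma 3(a), this changes the right side by $O(\lambda\Delta_kr^{1/3})$. By equation 3.5, the ratio of this error to $|\delta|$ is

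$$O(\lambda\Delta_k^{1/3}\xi_k^2)=O(\lambda k^{-1/10})=o(1).$$

The unsettled times of phase $k$ contribute a total error $O(t_k^{2/3})$. All terms of $E$ have the same sign, and

$$\text{the settled part of a phase }k\ne j\text{ contributes}\ \gtrsim t_kk^{-2}\ \text{to }|E|. \tag{3.12}$$

If our interval contains an unsettled time of some phase, it contains the whole settled part of that phase or of the preceding one. The unsettled errors therefore sum to $o(|E|)$.

Now integrate equation 3.11, using $dt=t_je^u\,du$, and apply lemma 3(b). The integral containing $h$ alone is $O(\theta^3t_jM(I)/\lambda)$. This is $o(Jt_jM(I))$ because $\lambda$ is chosen after $\beta$. ∎

### 3.7 Removing the Forcing

**Lemma 7.** *There is a choice of $\mathbf z$ for which every defect vanishes.*

**Proof.** Let $i$ belong to pair $j$. In the opening phase, equations 3.3 and 3.4 give

$$g_i=-\theta^2(1+O(\theta)),\qquad \eta(s_i,g_i)=\eta_0+\eta_1\beta(\mu_i+o(1)).$$

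Put $\Theta=\eta_1\beta\theta^2T=JT/\theta$. The depth at time $T$, before any reset, is then

$$\Theta(-\mu_i+o(1)). \tag{3.13}$$

Apply lemma 6 from $T$ to $t_j$. Here $|E|\le f_{k_0}t_j=o(Jt_j)$. Extending the integral to $-\infty$ changes the result by $O(JT)=o(\Theta)$. Since $2\sqrt{t_j}=o(Jt_j)$, equation 3.2 gives

$$\Phi_i=\Theta\big(-\mu_i+o(1)\big)+Jt_j\big(I_0(1-\kappa_i/\kappa^*)+o(1)\big).$$

Both terms are positive when $z_i=0$ and negative when $z_i=2$, regardless of the other parameters.

Each $\Phi_i$ is continuous in $\mathbf z$ for the product topology. This follows by induction on time, using dominated convergence when $m=\infty$, since dormant weights are bounded by the summable $\varpi_i$. The Poincaré-Miranda theorem, stated in the appendix, gives a common zero. ∎

**Lemma 8.** *For this choice of $\mathbf z$, every dormant type satisfies equation 3.8.*

**Proof.** *Pairs before their phase.* Let $i$ belong to pair $j$, and let $T\le t<t_j$. Suppose first that $u(t)\ge-1$ or $\kappa_i=2\kappa^*$. Apply lemma 6 from $t$ to $t_j$. We have $E\le0$ and $M(I)\le r(u(t))^3$, so lemma 3(c) makes the right side of equation 3.10 nonpositive. Thus $L_i(t)\ge L_i^-=2\sqrt{t_j}$.

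Otherwise $u(t)<-1$ and $\mu_i=-1$, so $L_i(T)=(1+o(1))\Theta$ by equation 3.13. Phase $k_0$ has length $o(\Theta)$, which settles the times in that phase. For later times, apply lemma 6 from $T$ to $t$. Here $E=o(Jt)$ and $t_jM(I)=t$. The function $\psi_{\kappa_i}$ is nonnegative up to $u(t)$ and equals $\frac12$ up to $u(t)-1$. Hence

$$L_i(t)\ge(1+o(1))\Theta+\tfrac12J(t/e-T)-o(Jt)\gtrsim Jt,$$

which exceeds $\sqrt t$.

In the opening phase, the depth of $i$ decreases. The bound at time $T$ therefore covers earlier times as well. For $j=k_0$, that bound is $L_i^-=2\sqrt T$.

*Pairs after their phase.* Let $t$ lie in phase $k\ge j+2$. Apply lemma 6 from $t_{j+1}$, where $L_i\ge-O(\log j)$, to $t$. Now $E>0$ and $I=[\Delta_j,u(t)]$. By lemma 3(c), the second term of equation 3.10 is at least $-O(t_j\Delta_j^3)$. Equation 3.12, applied to phase $j+1$, shows that this loss and $\log j$ are both $o(E)$. Applied to phase $k-1$, it then gives $L_i(t)\gtrsim t_{k-1}k^{-2}$, which exceeds $\sqrt t$.

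*The starter.* Its depth at time $T$ is $O(1)$. By equation 3.4, its gradient is at least $\theta^2/2$ at settled times. Each whole phase $k$ therefore adds $\gtrsim\theta^2t_kk^{-9/10}$ to its depth, while part of a phase subtracts at most $O(t_k^{2/3})$. Equation 3.8 follows for $t\ge t_{k_0+1}$.

*The witnesses.* Put $\xi=\log\max(t,T)$. The live positions are within $O(k_0^{-9/10})$ of $\xi$. Since $k_0$ is chosen after $H$, lemma 5(a) gives

$$g_\omega=\varepsilon-1+3\cos(\xi-\omega)+o(1),\qquad s_\omega=(1+o(1))\big[10+H(1-\cos(\xi-\omega))\big]. \tag{3.14}$$

If $\cos(\xi-\omega)\ge\frac12$, the depth increases. Otherwise $s_\omega\ge H/3$, and by lemma 1 the depth loses at most $O(1/H)$ in that step. If $1-\cos(\xi-\omega)\le1/H$, then $(s_\omega,g_\omega)\in[9,12]\times[1,3]$, and the depth gains $\gtrsim1$.

For $t\le e^7T$, the total loss $O(T/H)$ is less than half the initial depth, because $H$ is chosen after $\theta$. For $t>e^7T$, the last full turn of $\xi$ includes $\gtrsim t/\sqrt H$ steps of the third kind. These outweigh the total loss $O(t/H)$. In both cases, the depth is at least $\max(t,T)$ times a positive constant independent of $k_0$, which suffices. ∎

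### 3.8 Failure of Global Convergence

By lemmas 7 and 8, the forced trajectory is a trajectory of the reduced system for $t<t_{m+1}$, where $t_\infty=\infty$. By lemmas 2 and 4, the actual updates produce it on examples whose norms are bounded independently of $m$.

Every example has inner product at least $\varepsilon$ with $\mathbf e_0$, and the witness examples average to $\varepsilon\mathbf e_0$. Hence $\gamma=\varepsilon$, and $F^*=-1/(2\varepsilon^2)$ is attained by spreading weight $\varepsilon^{-2}$ evenly over the witness examples.

Along the trajectory, lemma 5(a) gives $F=-\frac12+O(\theta)$, whereas $\varepsilon F^*\le-1$. Also, some witness always has $\cos(\xi-\omega)\le-1/\sqrt2$. By equation 3.14, for every $t<t_{m+1}$,

$$\varepsilon F^*<F(\mathbf v(t))<0,\qquad \min_\omega\ \mathbf x_\omega\cdot\mathbf w(t)<-1. \tag{3.15}$$

Taking $m=\infty$ proves our first theorem.

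**Theorem 1.** *For every smooth damped rule and every $\varepsilon\in(0,\frac12]$, there are a bounded countable data set in a Hilbert space, with positive margin, and positive summable initial coefficients with $F<0$, such that the following holds. The minimum $F^*$ is attained on finitely many examples, but every iterate satisfies $F>\varepsilon F^*$ and misclassifies an example.*

## 4 Applications

### 4.1 Large Margin Classification

We now obtain finite problems that meet the hypotheses of the convergence theorem of Sha et al. (2007). They use the all-ones initialization from that article's classification experiment.

**Theorem 2.** *Fix $\varepsilon\in(0,\frac12]$ and a smooth damped rule, such as equation 1.3 or any smooth monotonic rule. There are constants $\rho<\infty$ and $\alpha>0$ with the following property. For every sufficiently large $N$, there is a data set of at most $N$ examples with $R/\gamma\le\rho$, positive definite $\mathbf A$, and $F(\mathbf 1)<0$. Starting from $\mathbf v(0)=\mathbf 1$, every iterate with*

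$$t\le\exp(\alpha N^{1/10})$$

*satisfies $F(\mathbf v(t))>\varepsilon F^*$ and misclassifies at least a fraction $\alpha$ of the examples.*

**Proof.** Take $m$ finite, and put

$$\Lambda=e^{\eta_0\theta^2T},\qquad \bar v=\frac{(1+\theta^2)^{-2}}{6\lceil m\Lambda\rceil}.$$

The starter's initial weight is a multiple of $6\bar v$. For each other type, round $\varpi_i/\Lambda$ up to a multiple of $6\bar v$. Since $\varpi_i\ge1/m$, this at most doubles it, so the initial depths lie in the range allowed in section 3.5. Choose $\mathbf z$ by lemma 7 for these initial weights.

Replace each example from lemma 2 by identical copies with coefficient $\bar v$. This does not change the dynamics. The total weight is at most $2$, so there are at most $2/\bar v\le Cm$ examples, where $C$ is independent of $m$. Each witness type accounts for at least a fraction $1/(2\Lambda)$ of them. Choose $m=\lfloor N/C\rfloor$. Then equation 3.15 holds for all $t\le\exp(m^{1/10})$.

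Multiply all examples by $\sqrt{\bar v}$ and divide all coefficients by $\bar v$. The initial vector becomes $\mathbf 1$, while $a_i$, $c_i$, $R/\gamma$, and $F/F^*$ are unchanged.

Finally, give each example a small component in its own new coordinate. This makes $\mathbf A$ positive definite. Only finitely many iterates are involved, and both they and $F^*$ depend continuously on the size of this component. The strict inequalities in equation 3.15 therefore persist when it is small enough. ∎

In particular, the number of iterations needed to separate the data cannot be bounded by any function of $R/\gamma$ times a polynomial in $N$.

### 4.2 Comparison with a Tuned Learning Rate

The same problems are easy for EG. We recall the standard argument (see Bauschke, Bolte, & Teboulle, 2017). Let

$$\mathrm{KL}(\mathbf u,\mathbf v)=\sum_i\Big(u_i\log\frac{u_i}{v_i}-u_i+v_i\Big),$$

and take $\eta=1/(6\rho^2)$ in equation 1.2.

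If $F(\mathbf v)\le0$, then $\gamma^2\|\mathbf v\|_1^2\le\|\mathbf w\|^2\le2\|\mathbf v\|_1$. Thus $\|\mathbf v\|_1\le2/\gamma^2$ and $|\eta g_i|\le\frac12$. For the next iterate $\mathbf v'$, the Cauchy-Schwarz inequality gives

$$\tfrac12\|\mathbf w'-\mathbf w\|^2\le\rho^2\sum_i\frac{(v_i'-v_i)^2}{v_i}\le4\rho^2\,\mathrm{KL}(\mathbf v',\mathbf v).$$

Combine this with convexity and the identity $\eta\,\mathbf g\cdot(\mathbf v'-\mathbf u)=\mathrm{KL}(\mathbf u,\mathbf v)-\mathrm{KL}(\mathbf u,\mathbf v')-\mathrm{KL}(\mathbf v',\mathbf v)$. For every $\mathbf u\ge\mathbf 0$, we obtain

$$\eta\big(F(\mathbf v')-F(\mathbf u)\big)\le\mathrm{KL}(\mathbf u,\mathbf v)-\mathrm{KL}(\mathbf u,\mathbf v'). \tag{4.1}$$

Taking $\mathbf u=\mathbf v$ shows that $F$ does not increase. Summing then gives

$$F(\mathbf v(t))-F(\mathbf u)\le6\rho^2\,\mathrm{KL}(\mathbf u,\mathbf v(0))/t .$$

In theorem 2, let $\mathbf u$ be the minimizer before the final perturbation, spread evenly over the witness examples. Its value is arbitrarily close to $F^*$. Since the witnesses form a fixed fraction of the data, $\mathrm{KL}(\mathbf u,\mathbf 1)/|F^*|$ is bounded independently of $N$. Moreover, the optimal classifier satisfies $\|\mathbf w-\mathbf w^*\|^2\le2(F-F^*)$, so the data are separated once $F-F^*<|F^*|/\rho^2$.

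EG therefore separates these data, and reaches $F\le\varepsilon F^*$, in a number of iterations independent of $N$.

## 5 Summary and Discussion

We have shown that a smooth multiplier depending only on $a_i$ and $c_i$ cannot be monotonic on all problems and also obey a margin bound. Monotonicity forces its effective learning rate to tend to zero as $a_i+c_i$ grows. The data can then make that rate fluctuate in step with the gradient, which keeps the support vectors suppressed.

An algorithm with a margin bound must leave this class or restrict the problem. It might use a global scale, as EG does, or it might use memory or the value of $v_i$ itself. Negative entries of $\mathbf A$ are also essential to our construction. Without them, equation 1.3 reduces to the image space reconstruction algorithm, for which Eggermont (1990) gave a Kullback-Leibler analysis in the spirit of equation 4.1.

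Our examples are worst-case constructions. Their constants are large, their dimension grows with $N$, and their real parameters come from a fixed point theorem. We do not prove that the slow trajectory survives rounding to a prescribed precision or a random initialization, and we do not treat the clipped updates for soft margins. The exponent $1/10$ has not been optimized. It remains open whether the same failure occurs at constant margin in a fixed dimension.

## Appendix: The Poincaré-Miranda Theorem

Brouwer's theorem and its extension by Schauder (1930) imply that every continuous map from a finite or countable product of compact intervals to itself has a fixed point. The product carries the product topology.

Lemma 7 uses the following standard consequence. Let $\mathcal I$ be finite or countable, and let $\Phi_i:[0,2]^{\mathcal I}\to\mathbb R$ be continuous for each $i\in\mathcal I$. Suppose that $\Phi_i>0$ whenever $z_i=0$ and that $\Phi_i<0$ whenever $z_i=2$. Then the $\Phi_i$ have a common zero.

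To see this, take a fixed point of the map

$$z_i\mapsto\min\{2,\max\{0,z_i+\Phi_i(\mathbf z)\}\}.$$

The sign conditions exclude $z_i=0$ and $z_i=2$. Every coordinate is therefore interior, and so every $\Phi_i$ vanishes.
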